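\documentclass[preprint]{elsarticle}
\biboptions{sort&compress}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,framed,xspace}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Ex}[1]{\mathbf{E}\left[\,#1\,\right]}
\newcommand{\Pro}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Poisson}{\mathsf{Poisson}}
\newcommand{\Uniform}{\mathsf{Uniform}}
\newcommand{\TwoChoice}{\textsc{Two-Choice}\xspace}
\newcommand{\Fast}{\textsc{Fast}\xspace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Generating the bin cardinalities of lightly loaded \textsc{Two-Choice}
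in optimal time after a polylogarithmic set-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \TwoChoice process, each of $m$ balls goes to the lighter of two bins
sampled at random among $n$. When $n \leq m \leq Tn$ for a constant $T$, the
vector of bin cardinalities typically has only $\Theta(\log\log n)$ entries.
Devroye and Los asked whether it can be generated in $\polylog(n)$ time. For this
range of $m$, we give an exact generator that, after one deterministic set-up of
$\polylog(n)$ time, returns each independent sample in $O(\log\log n)$ time, in
expectation and with high probability. This time per sample is optimal. The
generator works in the word RAM model and needs no real arithmetic.

The method also applies to every fixed population protocol on $n$ agents. For any
initial configuration and any $m = O(n)$, after a $\polylog(n)$ set-up for that
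input, it generates the exact state counts after $m$ interactions in constant
expected time per sample.
\end{abstract}

\begin{keyword}
Random variate generation \sep Exact simulation \sep Balanced allocations \sep
Population protocols \sep Local limit theorem
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the \TwoChoice process, $m$ balls arrive one at a time, and each is placed in
the less loaded of two bins sampled independently and uniformly at random (u.a.r.)
from $n$ bins. Let $X_j$ be the number of bins that end up with exactly $j$ balls,
and let $K_n$ be the \textit{maximum occupancy}. Our aim is to generate the vector
of \textit{bin cardinalities}
\[
  (X_0, X_1, \ldots, X_{K_n})
\]
with exactly the right distribution, without running the process.

When $m = n$ and each ball has a single choice, Devroye and Los~\cite{DL24} do this
in $O(\log n/\log\log n)$ time, which is the length of the output. For \TwoChoice
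they obtain $O(\sqrt{n}\,(\log n)^6)$ time. They ask whether $\polylog(n)$ is
possible, and point out that the output is now exponentially shorter: with high
probability\footnote{That is, with probability $1 - o(1)$ as $n \to \infty$,
abbreviated w.h.p.} $K_n = \log_2\log n + O(1)$~\cite{ABKU99}. So the counterpart
of their optimal algorithm would be a generator that takes $O(\log\log n)$ time.

We work in the word RAM model. Words have $\Theta(\log n)$ bits, and integer
arithmetic on words, memory access and drawing a random word have unit cost. Some
rarely executed branches need more memory than a word can address; they run on an
auxiliary Turing tape and are charged for every move.\footnote{The choice of model
matters for such small bounds. Every Kalm\'ar elementary function is a fixed
composition of integer arithmetic and exponentiation~\cite{M02}, so unit-cost
operations on unbounded numbers can hide a great deal of computation.} As is
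customary in random variate generation~\cite{D86}, we separate the \textit{set-up},
which is done once for given parameters, from the time per sample. Our set-ups are
deterministic and their tables are never modified, so successive samples are
independent.

Let $T$ be any constant and $n \leq m \leq Tn$. We present an exact generator for
\TwoChoice with $\polylog(n)$ set-up time and $O(\log\log n)$ time per sample, in
expectation and w.h.p. In this range, it answers the question of~\cite{DL24}, and
its time per sample is optimal. The pair $(K_n, X_{K_n})$ alone takes $O(1)$
expected time per sample. On the way, we obtain a result for every fixed population
protocol: from any initial configuration, after a $\polylog(n)$ set-up, the state
counts after $m \leq Tn$ interactions are generated exactly in $O(1)$ expected time.

The generators do not move forward in time. They sample from an explicit function
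that lies below the target distribution and carries almost all of its mass. For
\TwoChoice, this takes about $\sqrt{\log\log n}$ correlated normal variates and
$O(\log\log n)$ independent Poisson variates. The difficulty is to supply the
missing mass exactly. We do so by showing that individual probabilities of the
process can be computed to within $n^{-\log n}$, up to a constant factor, in time
that is small compared with the reciprocal of the missing mass.

\paragraph{Organization} Section~\ref{sec:prelims} defines a class of processes that
contains both \TwoChoice and population protocols, and reviews earlier work.
Section~\ref{sec:pair} gives the general algorithm (Algorithm~\ref{alg:main}), the
computation of the probabilities and the result for protocols
(Theorem~\ref{thm:protocol}). Section~\ref{sec:two} proves the main result
(Theorem~\ref{thm:main}). Section~\ref{sec:conclusions} discusses limitations and
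open problems.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Basic generators} A uniform integer from a range of size $n^{O(1)}$ costs
$O(1)$ time, in expectation and with probability $1 - O(1/n)$. So does a coin whose
bias is a precomputed rational with $\polylog(n)$ bits. The same holds for an index
with probabilities proportional to given integers of size $n^{O(1)}$, once its alias
table~\cite{W77} has been built. A $\Uniform(0,1)$ variable is only ever compared
with rationals, and its bits are drawn as needed.

\paragraph{Pair processes} We consider the following class of processes.

\begin{framed}
\noindent\underline{Pair Process:} \\
\textsf{Parameters:} $n$ agents with initial states in $\{0, \ldots, q-1\}$; a rule
$(a,b) \mapsto (a',b')$; a map $\type$ from ordered pairs of states onto
$\{0, \ldots, d\}$; vectors $\nu_0, \ldots, \nu_d$ with
$\nu_{\type(a,b)} = e_{a'} + e_{b'} - e_a - e_b$. \\
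\textsf{Iteration:} In step $t = 0, 1, \ldots$, sample an ordered pair of agents
u.a.r., either always with or always without replacement, and update their states
$(a,b)$ by the rule. An agent sampled twice takes the state $a'$. The step has type
$j = \type(a,b)$, and we require that in all cases it adds $\nu_j$ to the vector of
state counts.
\end{framed}

A \textit{population protocol}~\cite{AADFP06} is a pair process without replacement,
in which we give each ordered pair of states its own type. Let $X(t)$ be the vector
of state counts after $t$ steps, and let $R_j(t)$ be the number of steps of type $j$
among them. Then $X(t) = X(0) + \sum_j R_j(t)\nu_j$. We number the types so that
$\type(a,a) = 0$ for a most frequent initial state $a$. Since $\sum_j R_j(m) = m$,
it suffices to generate
\[
  R = (R_1(m), \ldots, R_d(m)).
\]
We write $p(y) = \Pro{R = y}$ and $\phi(\theta) = \Ex{e^{i\theta\cdot R}}$. Also,
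$P_j(t)$ is the probability, given the past, that step $t$ has type $j$.

\paragraph{Asymptotic notation} Throughout, $T$ is a fixed positive integer,
$\tau = m/n \leq T$, $d \geq 1$ and $2 \leq q \leq (\log\log n)^3$. We take $n$ large,
as bounded $n$ is handled by direct simulation. The letters $C$ and $c$ denote
positive constants that depend only on $T$ and may change between occurrences. We
write
\[
  \Ot(f) \quad\text{for a quantity bounded in modulus by}\quad
  f \cdot (\log n)^{q^C}.
\]
Thus $\Ot(1)$ is $\polylog(n)$ for fixed $q$, and it is always at most
$\exp((\log\log n)^{O(1)}) = n^{o(1)}$. Note that $\Ot(1)^{q^C} = \Ot(1)$. Our
working precision is $\eps = n^{-\lceil \log n\rceil}$, so that
$\eps\, n^{q^C} = o(1)$ for every $C$.

\paragraph{Fluid limit} Let $f_j(x) = \sum_{\type(a,b) = j} x_a x_b$. For
$0 \leq u \leq T$, define the probability vector $x(u)$ and the functions $r_j(u)$ by
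\[
  x' = \sum_{j=0}^d f_j(x)\,\nu_j, \quad x(0) = X(0)/n, \qquad
  r_j' = f_j(x), \quad r_j(0) = 0.
\]
We put
\begin{gather*}
  \mu_j = n r_j(\tau), \qquad \sigma_j = \sqrt{1 + \mu_j}, \qquad
  \lambda_j(t) = n r_j\big(\tfrac{t+1}{n}\big) - n r_j\big(\tfrac{t}{n}\big), \\
  V = \sigma_1 \cdots \sigma_d, \qquad
  \|\theta\| = \max_{1 \leq j \leq d} \sigma_j |\theta_j|.
\end{gather*}
The vector $\lambda(t)$ is a probability vector, and since $\|x'\|_1 \leq 4$,
\begin{equation} \label{eq:rates}
  |P_j(t) - f_j(X(t)/n)| \leq 1/n, \qquad |\lambda_j(t) - f_j(x(t/n))| \leq 8/n.
\end{equation}
We also have
\begin{equation} \label{eq:monotone}
  x_a(u) \geq e^{-2T} x_a(v) \ \text{ for } v \leq u, \qquad
  r_j(u) \leq C x_a(u) \ \text{ if } \nu_{ja} \neq 0.
\end{equation}
Indeed, write $x_a' = F^+ - F^-$ with $F^{\pm} = \sum_j (\nu_{ja})_{\pm} f_j(x)$. Only
sampled agents leave a state, so $F^- \leq 2x_a$, and hence
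$(e^{2u}x_a)' \geq F^+ \geq 0$. This gives the first inequality and
$\int_0^u (F^+ + F^-) \leq C x_a(u)$, which gives the second.

The vector field has $\ell^1$-norm at most $4\|x\|_1^2$, also for complex $x$. So $x$
and $r$ extend to bounded analytic functions on a complex neighborhood of $[0,T]$ of
constant width. Taylor expansion on $O(1)$ subintervals therefore yields $b$ bits of
them in time polynomial in $q$, $b$ and $\log n$. The same applies to the linear
equation and the integral driven by $r$ in Section~\ref{sec:two}.

\paragraph{Counting events} Freedman's inequality~\cite{F75} concerns a martingale
that starts at zero and has increments bounded by one. The probability that its
modulus reaches $y$ while its sum of conditional variances is at most $v$ is at most
$2\exp(-y^2/(2v + 2y))$. Consider an adapted sequence of at most $m$ events. Let
$N(t)$ count those that occur among the first $t$, and let $A(t)$ be the sum of the
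first $t$ conditional probabilities. A union bound over integers $v \leq m + 1$ shows
that, for $\ell \geq \log n$, with probability at least $1 - e^{-2\ell}$,
\begin{equation} \label{eq:freedman}
  |N(t) - A(t)| \leq C\sqrt{\ell(\ell + A(t))} \quad \text{for all } t.
\end{equation}

\paragraph{Related work} Generating a random object without running its defining
process is a program set out by Devroye~\cite{D92}. Carayol \& Rotondo~\cite{CR26}
extended the single-choice result of~\cite{DL24} to all $m$, up to logarithmic
factors. For population protocols, Berenbrink et al.~\cite{BHKMPT20} process batches
of $\Theta(\sqrt{n})$ interactions, an idea that Petrack \& Doty~\cite{PD25} adapted
to reaction networks. The best bound that we know of is due to Hintze \&
Penschuck~\cite{HP26}: for each fixed integer $k \geq 2$, long runs cost
$O(q^{2-2/k} n^{1/k})$ time per $n$ interactions. These batching methods depend much
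more mildly on $q$ than ours does.

Several of our tools are classical. Splitting a distribution into an easy part, a
thin remainder and a tail is standard~\cite{D86}, and Devroye~\cite{D88} used local
limit theorems to generate sums of independent variables in constant expected time.
G\"obel, Liu, Manurangsi \& Pappik~\cite{GLMP24} make approximate samplers exact by a
rare brute-force computation, as we do. Fluid and Gaussian limits go back to
Kurtz~\cite{K71}, and the fluid limit of \TwoChoice was studied by
Mitzenmacher~\cite{M99}. Lemma~\ref{lem:decay} extracts a binomial part, a known
route to local limit theorems~\cite{DM95,PP11}. Lemma~\ref{lem:moments} is a form of
Carleman linearization~\cite{C32}, and Lemma~\ref{lem:cf} continues a Taylor series
through a change of variable, as in Barvinok's interpolation method~\cite{B16}.

\section{Generating state counts for population protocols} \label{sec:pair}

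In this section, we describe the general algorithm and prove the following theorem.
The lemmas hold for all pair processes, and they are used again in
Section~\ref{sec:two}.

\begin{thm} \label{thm:protocol}
Fix a population protocol with $q$ states and a constant $T$. Given $n$, any initial
state counts and any $m \leq Tn$, after a deterministic set-up of $(\log n)^{O(1)}$
time, Algorithm~\ref{alg:main} generates $X(m)$ exactly in $O(1)$ expected time per
sample. The constants, including the exponent, depend only on $q$ and $T$.
\end{thm}

\begin{rmk}
No condition is placed on the initial configuration. It may contain states with
counts $1$, $\sqrt{n}$ and $n/2$ at the same time.
\end{rmk}

To sample from a discrete distribution $p$, the algorithm needs a finite set $B$, a
function $g \geq 0$ supported on $B$ and positive rationals $\alpha, \beta, \gamma$.
We require that
\begin{equation} \label{eq:conditions}
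  0 \leq p(y) - g(y) \leq \beta/|B| \ \text{ for } y \in B, \qquad
  p(B^c) \leq \gamma,
\end{equation}
and that there is a procedure \Fast which returns each $y$ with probability
$g(y)/\alpha$ and otherwise fails.

\begin{algorithm}
\caption{\textsc{Generate-Counts}: exact sampling under the
conditions~\eqref{eq:conditions}.} \label{alg:main}
\begin{algorithmic}
\Loop
  \State Choose Case A, B or C with probabilities proportional to
         $\alpha, \beta, \gamma$
  \State $U \gets \Uniform(0,1)$
  \If{Case A} \Comment{The explicit part (\textit{common}).}
    \State Run \Fast; if it produces a point $y$, \Return $y$
  \ElsIf{Case B} \Comment{The remainder (\textit{rare}).}
    \State Pick $y \in B$ u.a.r.; if $g(y) + U\beta/|B| < p(y)$, \Return $y$
  \ElsIf{$\gamma U < p(B^c)$} \Comment{Case C, the tail (\textit{very rare}).}
    \State List the points of $B^c$ until their total probability exceeds $\gamma U$
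    \State \Return the last point listed
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lem} \label{lem:exact}
The output of Algorithm~\ref{alg:main} has distribution $p$. Cases A, B and C are
entered $\alpha$, $\beta$ and $\gamma$ times in expectation.
\end{lem}

\begin{proof}
One iteration returns $y$ with probability $p(y)/(\alpha + \beta + \gamma)$, whether
or not $y \in B$. So the expected number of iterations is $\alpha + \beta + \gamma$,
and the last claim is Wald's identity.
\end{proof}

To implement Case B, we must evaluate $p$. We will show that, in each coordinate $j$,
it is both concentrated and smooth on the scale $\sigma_j$. It is then determined by
few Fourier coefficients, which we compute from moments. Let
\[
  \Delta_j(t) = R_j(t) - n r_j(t/n), \qquad
  D_j(t) = \sum_{s<t} |P_j(s) - \lambda_j(s)|.
\]

\begin{lem} \label{lem:conc}
There is $\kappa = \Ot(1)$, $\kappa \geq 1$, such that for every $\ell \geq \log n$,
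with probability at least $1 - e^{-\ell}$,
\[
  |\Delta_j(t)| + D_j(t) \leq \kappa\sqrt{\ell(\ell + \mu_j)}
  \quad \text{for all } 0 \leq j \leq d \text{ and } t \leq m.
\]
\end{lem}

\begin{proof}
We work on the event that \eqref{eq:freedman} holds for each of the counts $R_j$,
which has probability at least $1 - e^{-\ell}$. Define
\begin{gather*}
  z_j(t) = \sqrt{\ell(\ell + n r_j(t/n))}, \qquad
  \rho(t) = 1 + \max_a \frac{|X_a(t) - n x_a(t/n)|}{\sqrt{\ell(\ell + n x_a(t/n))}},
\end{gather*}
and $S(t) = \big(n^{-1}\sum_{s<t}\rho(s)^2\big)^{1/2}$.

Suppose that $\rho(s) \leq \sqrt{n/\ell}$ for all $s < t$. At such a time $s$, put
$\omega = \rho(s)\sqrt{\ell/n} \leq 1$. Then
$|X_a/n - x_a| \leq \omega\sqrt{x_a + \ell/n}$. Using $x_a \leq \sqrt{x_a}$ and
$\ell \leq n$, we get
\[
  \Big|\frac{X_a X_b}{n^2} - x_a x_b\Big|
  \leq (2\omega + \omega^2)\sqrt{(x_a + \ell/n)(x_b + \ell/n)}
  \leq 3\omega\sqrt{x_a x_b + 3\ell/n}.
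\]
Summing over the pairs of type $j$ and using \eqref{eq:rates},
\[
  |P_j(s) - \lambda_j(s)| \leq
  \frac{Cq^2\rho(s)}{n}\sqrt{\ell(\ell + n\lambda_j(s))}.
\]
By the Cauchy--Schwarz inequality, $D_j(t) \leq Cq^2 S(t) z_j(t)$. Next,
\eqref{eq:freedman} gives $|\Delta_j| \leq D_j + C(z_j^2 + \ell D_j)^{1/2}$, and
$\ell \leq z_j$. Hence
\begin{equation} \label{eq:delta}
  |\Delta_j(t)| + D_j(t) \leq Cq^2 (1 + S(t))\, z_j(t).
\end{equation}
Now $X_a - n x_a = \sum_j \nu_{ja}\Delta_j$. So \eqref{eq:delta} and the second
inequality in \eqref{eq:monotone} give $\rho(t) \leq Cq^4(1 + S(t))$, and likewise at
all earlier times. Squaring and applying the discrete Gronwall inequality, we obtain
$\rho(t) \leq \kappa_0 := e^{Cq^8}$.

If $\ell \leq n/\kappa_0^2$, then our supposition holds for all $t \leq m$ by
induction, and the lemma follows from \eqref{eq:delta}. Otherwise, we use the trivial
bound $|\Delta_j(t)| + D_j(t) \leq 2m \leq 2T\kappa_0^2\ell$.
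\end{proof}

\begin{lem} \label{lem:decay}
Let $\Lambda = q\kappa(\log n)^3$. If $\theta \in [-\pi,\pi]^d$ and
$\|\theta\| \geq \Lambda$, then $|\phi(\theta)| \leq \eps$.
\end{lem}

\begin{proof}
Let $\ell = (\log n)^3$ and fix $j \geq 1$ with $\sigma_j|\theta_j| \geq \Lambda$. Then
$m \geq \mu_j \geq c\Lambda^2$. We realize each step by drawing two independent
\textit{candidate} pairs and a fair coin that decides which pair is used. A step is
\textit{free} if none of its candidate agents is a candidate in a later step.

Consider the window of the last $\lfloor m/(256T)\rfloor$ steps. A step in the window
is \textit{marked} if its first candidate pair has type $j$ and its second has type
$0$. Given the past, this has probability $P_j(t)P_0(t)$. Let $N$ be the number of
marked steps. We will use Lemma~\ref{lem:conc} once and \eqref{eq:freedman} twice, so
the following estimates hold with probability at least $1 - 3e^{-\ell}$.

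By \eqref{eq:monotone}, $\lambda_j(t) \geq e^{-4T}\lambda_j(s)$ for $s \leq t$. Hence
the sum of $\lambda_j(t)$ over the window is at least $c\mu_j$. The same is true for
$P_j(t)$, because $D_j(m) = o(\mu_j)$. By \eqref{eq:monotone} and
Lemma~\ref{lem:conc}, a most frequent initial state always has count at least
$e^{-2T}n/q - \Ot(\sqrt{n})$, so $P_0(t) \geq c/q^2$. Therefore,
by~\eqref{eq:freedman},
\[
  N \geq c\mu_j/q^2 \geq c\ell^2.
\]

A marked step is \textit{killed} when one of its candidate agents is next drawn as a
candidate. The marked steps that are still alive have disjoint sets of agents, so one
step kills at most four of them. The conditional probability that it kills any is at
most $16/n$ times the number marked so far. These probabilities sum to at most $N/16$
over the window. By \eqref{eq:freedman}, at most $N/8$ steps kill anything. Hence at
least $N/2$ marked steps are free.

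Now condition on all candidates and on the coins of the steps that are not free. The
coin of a free step affects no later candidate. So the types of all candidate pairs
are determined, while the coins of the free steps remain independent and fair. Each
marked free step adds $e_j$ or $0$ to $R$, according to its coin. It thus contributes
a factor of modulus $|\cos(\theta_j/2)| \leq e^{-\theta_j^2/8}$ to the conditional
characteristic function. It follows that
\[
  |\phi(\theta)| \leq 3e^{-\ell} + \exp(-c\mu_j\theta_j^2/q^2)
  \leq 3e^{-\ell} + e^{-c\ell^2} \leq \eps. \qedhere
\]
\end{proof}

\begin{lem} \label{lem:moments}
For $D, b = \Ot(1)$, the mixed moments of $R$ of degree at most $D$ can be computed
deterministically to within $2^{-b}$ in $\Ot(1)$ time.
\end{lem}

\begin{proof}
Let $N = Tn$ and $Z(t) = (R_0(t), \ldots, R_d(t))/N \in [0,1]^{d+1}$. This Markov chain
moves from $z$ to $z + e_j/N$ with probability $Q_j(z)$, where $Q_j$ is an explicit
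polynomial of degree at most two with rational coefficients. For a polynomial $F$,
let $|F|$ be the sum of the moduli of its coefficients. Then $|F|$ bounds $F$ on the
unit cube, and $\sum_j |Q_j| \leq \Gamma := Cq^4$. The transition operator is
$I + \mathcal{A}$, where
\[
  \mathcal{A}F(z) = \sum_j Q_j(z)\big(F(z + e_j/N) - F(z)\big).
\]
If $\deg F \leq s \leq N$, then $\deg \mathcal{A}F \leq s + 1$ and
$|\mathcal{A}F| \leq \Gamma((1 + 1/N)^s - 1)|F| \leq 2\Gamma s|F|/N$.

Split the $m$ steps into $O(\Gamma)$ blocks of length at most $N/(8\Gamma)$. A block of
length $m'$ has transition operator $\sum_{k \leq m'}\binom{m'}{k}\mathcal{A}^k$. Say
that $F$ has \textit{size} $s$ if $\deg F \leq s$ and $|F| \leq 2^s$. For such an $F$,
with $1 \leq s \leq N/2$,
\[
  \Big|\binom{m'}{k}\mathcal{A}^k F\Big|
  \leq 4^{-k}\binom{s + k - 1}{k}|F| \leq 2^{2s - k}.
\]
So keeping only the terms with $k \leq 3s$ causes an error of at most $2^{-s}$ on the
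cube, and leaves a polynomial of size $4s$.

Start with a monomial of degree at most $D$ and with
$s = \lceil b + (D+1)\log_2 N\rceil$. Apply the truncated operators to the blocks in
reverse order, and evaluate the result at $Z(0) = 0$. Each block changes the
expectation by at most $2^{-s}$. After rescaling from $Z$ to $R$, the total error is at
most $N^{D+1}2^{-s} \leq 2^{-b}$. All degrees are at most $4^{O(\Gamma)}s = \Ot(1)$, so
every polynomial has $\Ot(1)$ terms. There are $\Ot(1)$ applications of $\mathcal{A}$,
each of which multiplies the common denominator by at most $N^{\Ot(1)}$. Hence exact
rational arithmetic takes $\Ot(1)$ time.
\end{proof}

For a rare type, Lemma~\ref{lem:conc} gives only an exponential upper tail. This does
not let us truncate the Taylor series of $\phi$ at the frequencies that we need. We get
around this by using that counts are non-negative.

\begin{lem} \label{lem:cf}
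Suppose that $\|\theta\| = \Ot(1)$ and that each $\theta_j/\pi$ is a rational with
$O(\log n)$ bits. Then $\phi(\theta)$ can be computed deterministically to within
$\eps$ in $\Ot(1)$ time.
\end{lem}

\begin{proof}
Let $Z_j = (R_j(m) - \mu_j)/\sigma_j$. By Lemma~\ref{lem:conc}, for all $\ell \geq 0$,
\[
  \Pro{Z_j > \kappa\ell} \leq ne^{-\ell}, \qquad
  \Pro{Z_j < -\kappa\sqrt{2\ell}} \leq ne^{-\ell}.
\]
For the second bound with $\ell > \mu_j$, we used that $Z_j \geq -\sqrt{\mu_j}$.
Integrating, both $\exp((Z_j)_+/(2\kappa))$ and $\exp((Z_j)_-^2/(4\kappa^2))$ have
expectation at most $2n$. Hence
\begin{equation} \label{eq:laplace}
  \Ex{e^{-vZ_j}} \leq 2n\, e^{\kappa^2v^2} \quad \text{for all real }
  v \geq -1/(2\kappa).
\end{equation}

The function $\zeta(w) = w/(d\kappa(1 - w))$ maps the unit disc onto the half-plane
$\operatorname{Re}\zeta > -1/(2d\kappa)$. Define $w_j$ by
$\zeta(w_j) = -i\sigma_j\theta_j$. Then $|w_j|^2 = \omega_j^2/(1 + \omega_j^2)$ with
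$\omega_j = d\kappa\sigma_j\theta_j$. So $|w_j| \leq 1 - 2/s$ for all $j$, for some
$s = \Ot(1)$. The function
\[
  F(u) = \Ex{\exp\Big(-\sum_{j=1}^d \zeta(uw_j)Z_j\Big)}
\]
is analytic for $|u| \leq 1 + 1/s$, where $|uw_j| \leq 1 - 1/s$. By H\"older's
inequality and \eqref{eq:laplace}, it is bounded there by $2ne^{s^2}$. Moreover,
$F(1) = e^{-i\sum_j\theta_j\mu_j}\phi(\theta)$.

By Cauchy's estimates, the Taylor polynomial of $F$ of degree $D$ approximates $F(1)$
to within $2ne^{s^2}s(1 + 1/s)^{-D}$. This is at most $\eps/2$ for some $D = \Ot(1)$.
The value of this Taylor polynomial at $1$ is the expectation of an explicit polynomial
in $R$ of degree at most $D$. Its coefficients are bounded by $e^{\Ot(1)}$, and power
series arithmetic gives $\Ot(1)$ bits of them in $\Ot(1)$ time.
Lemma~\ref{lem:moments} completes the proof.
\end{proof}

From now on, $B = B_1 \times \cdots \times B_d$, where $B_j$ is an interval of
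$N_j = \Ot(\sigma_j)$ integers that contains all integers within
$\kappa\sigma_j(\log n)^3$ of $\mu_j$. Thus $V \leq |B| = \Ot(V)$, and
$p(B^c) \leq \eps$ by Lemma~\ref{lem:conc}.

\begin{cor} \label{cor:evaluate}
For $y \in B$, we can compute $p(y)$ to within $4\eps$ in $\Ot(1)$ time. Further, for
$y, y' \in B$,
\[
  |p(y) - p(y')| \leq \frac{\Ot(1)}{|B|}\max_j\frac{|y_j - y_j'|}{N_j} + 4\eps.
\]
\end{cor}

\begin{proof}
Let $\theta$ range over the $|B|$ frequencies with
$\theta_j = 2\pi k_j/N_j \in (-\pi,\pi]$ and $k_j \in \Z$. Then
\[
  \frac{1}{|B|}\sum_{\theta}\phi(\theta)e^{-i\theta\cdot y}
  = \Pro{R_j(m) \equiv y_j \ (\mathrm{mod}\ N_j) \text{ for all } j \geq 1},
\]
which is within $\eps$ of $p(y)$. Choose an integer $k^* = \Ot(1)$ with
$k^* \geq \Lambda\max_j N_j/\sigma_j$. By Lemma~\ref{lem:decay}, deleting the terms with
$\max_j|k_j| > k^*$ changes the left side by at most $\eps$. At most
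$(2k^* + 1)^d = \Ot(1)$ terms remain, and each has $\|\theta\| \leq 2\pi k^*$. The first
claim now follows from Lemma~\ref{lem:cf}. The second follows from $|\phi| \leq 1$ and
$|\theta\cdot(y - y')| \leq 2\pi dk^*\max_j|y_j - y_j'|/N_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Here $q$ is fixed. Let $s$ be a large power of $\lceil\log n\rceil$, to be chosen below.
The $\Ot$-bounds in this proof do not depend on $s$. Split each $B_j$ into
$\min\{s, N_j\}$ intervals whose lengths differ by at most one. This splits $B$ into at
most $s^d$ cells. By Corollary~\ref{cor:evaluate}, there is a rational
$\beta = \Ot(1/s)$, with $\beta \geq 1/s$, such that $p$ varies by at most
$\beta/(4|B|)$ on each cell.

In the set-up, we evaluate $p$ to within $4\eps$ at one point of each cell. We subtract
$\beta/(2|B|)$, round down to a multiple of $\beta/(8|B|)$ and take the positive part.
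The result is the value of $g$ on that cell. Then \eqref{eq:conditions} holds with
$\gamma = \eps$. We also build an alias table for the $g$-masses of the cells, which are
proportional to integers of size $n^{O(1)}$. All this takes $\polylog(n)$ time. We bound
the expected time spent in each case using Lemma~\ref{lem:exact}.

\medskip
\textbf{Case A:} Let $\alpha = \sum_y g(y) \leq 1$. The procedure \Fast draws a cell
from the alias table and then a uniform point of the cell, in $O(1)$ expected time.

\medskip
\textbf{Case B:} We first attempt the comparison using Corollary~\ref{cor:evaluate} and
$O((\log n)^2)$ bits of $U$. It remains undecided with probability $O(\eps|B|/\beta)$.
In that event, we compute $p$ exactly by dynamic programming over the $n^{O(1)}$ possible
vectors $(R_0(t), \ldots, R_d(t))$. The total expected cost is
$\beta\cdot\Ot(1) + \eps|B|\,n^{O(1)}$, which is $o(1)$ if $s$ is large enough.

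\medskip
\textbf{Case C:} We compute $p$ exactly in the same way. The total expected cost is
$\eps\, n^{O(1)} = o(1)$.

\medskip
Finally, $X(m)$ is obtained from $R$ in $O(1)$ time.
\end{proof}

\section{Generating bin cardinalities for the \textsc{Two-Choice} process}
\label{sec:two}

In this section, we prove the main result.

\begin{thm} \label{thm:main}
Fix a constant $T$. Given $n$ and $m$ with $n \leq m \leq Tn$, after a deterministic
set-up of $\polylog(n)$ time, Algorithm~\ref{alg:main} generates the bin cardinalities of
\TwoChoice with $m$ balls and $n$ bins exactly. Each sample takes $O(\log\log n)$ time,
in expectation and w.h.p.
\end{thm}

\begin{rmk}
W.h.p.\ the output has at least $\log_2\log n - O(1)$ entries~\cite{ABKU99}. So the time
per sample is asymptotically optimal, whatever set-up is allowed.
\end{rmk}

The number of states now grows with $n$, so the table in Theorem~\ref{thm:protocol} would
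be too large. We replace it by a local limit theorem. The error of this approximation
only has to be small enough to pay for Case B, which costs $\exp((\log\log n)^{O(1)})$.
Correlations with load level $j$ decay doubly exponentially in $j$. We can therefore
ignore them beyond the first $\sqrt{\log\log n}$ or so levels, and the covariance matrix
that remains has only $O(\log\log n)$ entries.

Let $j_0 = 2T^2$ and
\begin{gather*}
  L = \lceil\log_2\log_2 n\rceil + j_0, \qquad J = \lceil\sqrt{L}\,\rceil, \qquad
  H = L + L^2, \\
  \eta = 2^{-2^{J - j_0 - 1}}, \qquad \delta = 2^{-2^{\lfloor J/2\rfloor}}, \qquad
  \beta = \sqrt{\delta}, \qquad \gamma = n^{-\lfloor L^{4/3}/5\rfloor}.
\end{gather*}
We will use $q = H + 1$ states. Then $\Ot(1) \leq \exp(J^{O(1)})$, and so
\begin{equation} \label{eq:scales}
  \eta = n^{-o(1)}, \qquad \Ot(\eta) \leq \delta^{H+1}, \qquad \Ot(\beta) = o(1).
\end{equation}

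Let $Y_j(t)$ be the number of bins with load greater than $j$ after $t$ balls, with
$Y_{-1} = n$. Then $X_j = Y_{j-1}(m) - Y_j(m)$ and $\sum_{j \geq 0}Y_j(m) = m$. So it
suffices to generate $Y = (Y_1(m), Y_2(m), \ldots)$. Tie-breaking does not affect $Y$, and
we give ties to the first sample.

Take the state of a bin to be the minimum of its load and $H$, and let
$\type(a,b) = \min\{a,b\}$. This is a pair process with $d = H$. We have $R_j = Y_j$ for
$j < H$ and $R_H = \sum_{j \geq H}Y_j$. With $R_{-1} = n$ and $r_{-1} = 1$,
\begin{equation} \label{eq:ode}
  P_j = (R_{j-1}^2 - R_j^2)/n^2, \qquad r_j' = r_{j-1}^2 - r_j^2,
\end{equation}
except that the subtracted terms are absent for $j = H$. Finally, let
$W = \sum_{j > L}Y_j(m)$ be the number of balls that land in a bin whose load already
exceeds $L$.

\begin{lem} \label{lem:tails}
The following bounds hold.
\begin{enumerate}
\item[(i)] For $j_0 < j \leq H$ and all times in $[0,T]$, we have
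$r_j \leq Tr_{j-1}^2 \leq r_{j-1}/2$ and $r_j \leq 2^{-2^{j - j_0}}$. In particular,
$r_J \leq \eta^2$, $\mu_L \leq 1$ and $\mu_j \leq 1/n$ for $j > L$.
\item[(ii)] For $j \leq J + 1$, we have $\mu_j = n^{1 - o(1)}$.
\item[(iii)] For all integers $w \geq 1$, we have $\Pro{W \geq w} \leq n^{-w^{2/3}/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The functions $r_j$ are non-decreasing, their sum is at most $T$, and
$r_{j-1} - r_j = x_j \geq 0$ for $j < H$. Hence $Tr_{j_0} \leq 1/2$. By \eqref{eq:ode},
$Tr_j \leq (Tr_{j-1})^2$, and the claims follow by induction.

(ii) Let $u_j = 1 - 2^{-j-1}$. Since $r_j' \geq r_{j-1}^2 - r_j$, we have
$r_j(u_j) \geq e^{-1}2^{-j-1}r_{j-1}(u_{j-1})^2$. Iterating, and using $\tau \geq 1$, gives
$r_j(\tau) \geq \exp(-C2^j)$. It remains to note that $2^J = o(\log n)$.

(iii) For $v \geq n^{1/4}$, apply Lemma~\ref{lem:conc} with $\ell = v^{4/5}$ to the types
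$j \geq L$. As $H(1 + 2\kappa\ell) < v$, we get
$\Pro{Y_L(m) + W \geq v} \leq \exp(-v^{4/5})$. This settles the case $w \geq n^{1/4}$. As
long as $Y_L(t) \leq n^{1/4}$, a ball contributes to $W$ with conditional probability at
most $n^{-3/2}$. So for $w < n^{1/4}$,
\[
  \Pro{W \geq w} \leq e^{-n^{1/5}} + (mn^{-3/2})^w \leq n^{-w^{2/3}/4}. \qedhere
\]
\end{proof}

We now define the approximation. A bar denotes the restriction of a vector to the
coordinates $0, \ldots, J$. These coordinates form a closed system in \eqref{eq:ode}. Let
$M(u)$ be its Jacobian matrix at $\bar r(u)$, and let $\Phi$ solve $\Phi' = -\Phi M$ with
$\Phi(\tau) = I$. As operators on $\ell^\infty$, the matrices $M$ and $M'$ have norm at
most $4$, so $\Phi$, $\Phi'$ and $\Phi''$ have norm $O(1)$. Let $\Sigma$ be the matrix
\[
  n\int_0^\tau \Phi\,\big(\diag(\bar r') - \bar r'(\bar r')^{\top}\big)\,
  \Phi^{\top}\,du
\]
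with row and column $0$ deleted. Writing $\vartheta = (\theta_1, \ldots, \theta_J)$, put
\[
  \psi(\theta) = \exp\Big(i\sum_{j=1}^J\theta_j\mu_j
  - \tfrac12\vartheta^{\top}\Sigma\vartheta
  + \sum_{j=J+1}^H\mu_j(e^{i\theta_j} - 1)\Big).
\]
This is the characteristic function of a normal vector followed by independent
$\Poisson(\mu_j)$ variables.

\begin{lem} \label{lem:clt}
If $\|\theta\| = \Ot(1)$, then $|\phi(\theta) - \psi(\theta)| = \Ot(\eta)$.
\end{lem}

\begin{proof}
Let $I_t$ be the type of step $t$. Given the past, couple it maximally with a variable
$I_t^*$ of law $\lambda(t)$. Then the $I_t^*$ are independent. The conditional probability
that exactly one of $I_t$ and $I_t^*$ equals $j$ is $|P_j(t) - \lambda_j(t)|$. Put
$\Phi_t = \Phi((t+1)/n)$, $\xi_t = \bar e_{I_t} - \bar P(t)$ and
$\xi_t^* = \bar e_{I_t^*} - \bar\lambda(t)$, and define
\[
  R_j^* = \begin{cases}
    \mu_j + \sum_{t<m}(\Phi_t\xi_t^*)_j & \text{if } 1 \leq j \leq J, \\
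    |\{t < m : I_t^* = j\}| & \text{if } J < j \leq H.
  \end{cases}
\]
We first show that
\begin{equation} \label{eq:coupling}
  \Ex{|R_j(m) - R_j^*|} = \Ot(\eta\sigma_j) \quad \text{for } 1 \leq j \leq H.
\end{equation}
We use that $\Ex{\max_t\Delta_j(t)^2} = \Ot(\sigma_j^2)$ and
$\Ex{D_j(m)} = \Ot(\sigma_j)$, by Lemma~\ref{lem:conc}.

Let $j > J$. The left side of \eqref{eq:coupling} is at most $\Ex{D_j(m)}$. Expand the
squares in \eqref{eq:ode}, and note that $r_j \leq r_{j-1}$ and
$|\lambda_j(t) - r_j'(t/n)| \leq 4r_{j-1}(\tau)/n$. This gives
\[
  \Ex{D_j(m)} = \Ot\Big(\sigma_{j-1}\int_0^\tau r_{j-1}(u)\,du
  + \frac{\sigma_{j-1}^2}{n}\Big).
\]
By Lemma~\ref{lem:tails}(i), $r_j' \geq r_{j-1}^2/2$. So by the Cauchy--Schwarz inequality,
the integral is at most $\sqrt{2Tr_j(\tau)} \leq C\sigma_j/\sqrt{n}$. Since
$\sigma_{j-1}/\sqrt{n} \leq 2\eta$, we obtain \eqref{eq:coupling}.

Let $j \leq J$. By \eqref{eq:rates} and \eqref{eq:ode},
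\[
  \bar\Delta(t+1) = \big(I + M(t/n)/n\big)\bar\Delta(t) + \xi_t
  + O\big(1/n + \|\bar\Delta(t)\|_\infty^2/n^2\big).
\]
Multiply by $\Phi_t$, use $\Phi_t(I + M(t/n)/n) = \Phi(t/n) + O(n^{-2})$, and sum over
$t$. This shows that $\bar\Delta(m) - \sum_t\Phi_t\xi_t$ has expected norm $\Ot(1)$. Each
coordinate of $\sum_t\Phi_t(\xi_t - \xi_t^*)$ is a sum of martingale differences, with
second moment
\[
  O\Big(\sum_t\Pro{I_t \neq I_t^*}\Big) = O\Big(\sum_k\Ex{D_k(m)}\Big) = \Ot(\sqrt{n}).
\]
So the left side of \eqref{eq:coupling} is $\Ot(n^{1/4})$, while
$\eta\sigma_j = n^{1/2 - o(1)}$. This proves \eqref{eq:coupling}.

It follows that $\phi(\theta)$ is within $\Ot(\eta)$ of
\[
  \Ex{e^{i\theta\cdot R^*}} = \exp\Big(i\sum_{j=1}^J\theta_j\mu_j\Big)
  \prod_{t<m}\Ex{e^{ia_t}(1 + b_t)},
\]
where $a_t = \sum_{j=1}^J\theta_j(\Phi_t\xi_t^*)_j$ and
$b_t = \sum_{j>J}\mathbf{1}_{\{I_t^* = j\}}(e^{i\theta_j} - 1)$. Let
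$z_t = -\frac12\Ex{a_t^2} + \Ex{b_t}$. As $\Ex{a_t} = 0$ and
$\operatorname{Re}z_t \leq 0$,
\begin{equation} \label{eq:factor}
  \big|\Ex{e^{ia_t}(1 + b_t)} - e^{z_t}\big|
  \leq \Ex{|a_t|^3} + \Ex{|a_tb_t|} + |z_t|^2.
\end{equation}
We have $|a_t| = \Ot(1/\sigma_J) \leq n^{-1/2 + o(1)}$ and
$\Ex{|b_t|} \leq \sum_{j>J}\lambda_j(t)|\theta_j|$. Also,
$\mu_{J+1} \leq T\eta^2\mu_J$, and $\lambda_j(t) \leq \eta^4$ for $j > J$. Hence
\[
  \sum_t\Ex{|a_tb_t|} = \Ot(\sigma_{J+1}/\sigma_J) = \Ot(\eta), \qquad
  \sum_t\Ex{|b_t|}^2 = \Ot(\eta^4).
\]
So the right sides of \eqref{eq:factor} sum to $\Ot(\eta)$. All factors have modulus at
most one, and thus the product equals $\exp(\sum_t z_t) + \Ot(\eta)$. Finally,
$\sum_t\Ex{b_t} = \sum_{j>J}\mu_j(e^{i\theta_j} - 1)$, and $\sum_t\Ex{a_t^2}$ is a Riemann
sum that equals $\vartheta^{\top}\Sigma\vartheta + \Ot(1/\sigma_J^2)$.
\end{proof}

\begin{lem} \label{lem:llt}
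For all $\vartheta \in \mathbb{R}^J$, we have
$\vartheta^{\top}\Sigma\vartheta \geq \max_j(\sigma_j\vartheta_j)^2/\Lambda^2$. Let $h(y)$
be the density at $(y_1, \ldots, y_J)$ of the normal law with mean
$(\mu_1, \ldots, \mu_J)$ and covariance $\Sigma$, multiplied by
$\prod_{j=J+1}^H\Pro{\Poisson(\mu_j) = y_j}$. Then
\[
  \sup_{y \in \Z^H}|p(y) - h(y)| = \Ot(\eta/V).
\]
\end{lem}

\begin{proof}
Let $\theta = (\vartheta, 0)$ satisfy $\|\theta\| = \Lambda$. By
Lemma~\ref{lem:tails}(ii), $\theta \in [-\pi,\pi]^H$. Lemmas~\ref{lem:decay}
and~\ref{lem:clt} give $|\psi(\theta)| = o(1)$, so
$\vartheta^{\top}\Sigma\vartheta \geq 1$. The first claim follows by homogeneity.

Now $p$ is the inverse Fourier transform of $\phi$ over $[-\pi,\pi]^H$, and $h$ is that of
$\psi$ over $\mathbb{R}^J\times[-\pi,\pi]^{H-J}$. The two domains agree where
$\|\theta\| \leq \Lambda(\log n)^2$. This part has volume $\Ot(1/V)$, and
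Lemma~\ref{lem:clt} applies on it. Elsewhere, $|\phi| \leq \eps$. By the first claim and
$1 - \cos v \geq 2v^2/\pi^2$ on $[-\pi,\pi]$, we have
$|\psi(\theta)| \leq e^2\exp(-\|\theta\|^2/(5\Lambda^2))$ on the domain of $\psi$. So the
rest of each integral contributes at most $\eps \leq \eta/V$.
\end{proof}

We apply Algorithm~\ref{alg:main} to the law of $Y$, with the box
\[
  B' = \{y : y_j \in B_j \text{ for } j \leq L,\ \
  0 \leq y_j < L^2 \text{ for } L < j < H,\ \ y_j = 0 \text{ for } j \geq H\}.
\]
Dropping the coordinates after $H$, we regard $B'$ as a subset of $B$. For $y \in B'$, the
events $Y = y$ and $R = y$ coincide. If $R \in B$ and $W < L^2$, then $Y \in B'$, because
$Y_H(m) \geq 1$ would force $W \geq L^2$. Hence, by Lemma~\ref{lem:tails}(iii),
\begin{equation} \label{eq:outside}
  \Pro{Y \notin B'} = \Pro{R \notin B'} \leq \eps + n^{-L^{4/3}/4} \leq \gamma.
\end{equation}

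\begin{lem} \label{lem:fast}
There are a function $g \geq 0$ supported on $B'$, with
$0 \leq p - g \leq \beta/|B'|$ on $B'$, and a corresponding procedure \Fast with
$\alpha \leq 2$. After a deterministic set-up of $\polylog(n)$ time, $g(y)$ can be computed
exactly in $\polylog(n)$ time, \Fast takes $O(L)$ expected time, and w.h.p.\ it succeeds
within $O(L)$ time.
\end{lem}

\begin{proof}
We first reduce to independent coordinates. Write
$\Sigma = G\diag(v_1, \ldots, v_J)G^{\top}$, where $G$ is lower triangular with unit
diagonal. Each conditional variance $v_j$ equals $\vartheta^{\top}\Sigma\vartheta$ for some
$\vartheta$ with $\vartheta_j = 1$. So $v_j \geq \sigma_j^2/\Lambda^2$ by
Lemma~\ref{lem:llt}. The entries of $\Sigma$ are $O(n)$. By Lemmas~\ref{lem:tails}(ii)
and~\ref{lem:llt}, all $v_j$ and all eigenvalues of $\Sigma$ are thus $n^{1 + o(1)}$, and
$G$ and $G^{-1}$ have norm $n^{o(1)}$.

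Let $h_j$ be the centered normal density of variance $v_j$ for $j \leq J$, and the
$\Poisson(\mu_j)$ mass function for $j > J$. Let $h_j^{\max}$ be its maximum and
$h^{\max} = \prod_j h_j^{\max}$. Then $h_j^{\max} = \Ot(1/\sigma_j)$, so
$h^{\max} = \Ot(1/|B|)$. Also, $h^{\max} \geq 1/(2|B|)$ by Lemma~\ref{lem:llt}, since
$\max p \geq (1 - \eps)/|B|$.

Let $\tilde\mu_j$ and $\tilde G_{jl}$ be $O(\log n)$-bit approximations of $\mu_j$ and
$G_{jl}$ with error at most $n^{-3}$. Define a bijection $\Psi$ of $\Z^H$ by
\[
  \Psi(k)_j = k_j + \Big\lfloor\tilde\mu_j + \sum_{l<j}\tilde G_{jl}k_l\Big\rfloor
  \ \text{ for } j \leq J, \qquad \Psi(k)_j = k_j \ \text{ for } j > J.
\]
Suppose that $|k_1|, \ldots, |k_J| \leq n^2$. This holds whenever $\Psi(k) \in B$, by the
bound on $G^{-1}$. On the first $J$ coordinates, $G^{-1}(\Psi(k) - \mu)$ then differs from
$k$ by at most $n^{o(1)}$. For $j \leq J$, the density $h_j$ has Lipschitz constant at most
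$n^{-1/2 + o(1)}h_j^{\max}$. Therefore, by Lemma~\ref{lem:llt} and \eqref{eq:scales},
\begin{equation} \label{eq:product}
  \Big|p(\Psi(k)) - \prod_{j=1}^H h_j(k_j)\Big| = \Ot(\eta)\,h^{\max}
  \leq \delta^{H+1}h^{\max}.
\end{equation}

Next we define $g$. By unimodality and binary search, we find an integer interval $S_j$
such that $h_j \geq \delta h_j^{\max}$ on $S_j$ and $h_j \leq 2\delta h_j^{\max}$ at all
other integers. For $j > L$, necessarily $S_j = \{0\}$. For $k \in S_j$, a fixed routine
computes a multiple $g_j(k)$ of $n^{-2}$ with
\[
  (1 - 2\delta)h_j(k) \leq g_j(k) \leq (1 - \delta)h_j(k).
\]
This takes $\polylog(n)$ time, using Stirling's series for large factorials. Put $g_j = 0$
outside $S_j$, and
\[
  g(\Psi(k)) = \prod_{j=1}^H g_j(k_j).
\]
If $k_j \in S_j$ for all $j$, then \eqref{eq:product} applies and
$\prod_j h_j(k_j) \geq \delta^Hh^{\max}$. So $0 \leq p - g \leq (2H + 1)\delta h^{\max}$ at
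$\Psi(k)$. At every other point of $B$, we have $g = 0$ and $p \leq 3\delta h^{\max}$. Both
upper bounds are $\Ot(\delta/|B|) \leq \beta/|B'|$. On the support of $g$,
\[
  p \geq g \geq \delta^H/(4|B|) \geq n^{-L} > \gamma,
\]
because $V \leq (2n)^{L/2}2^{H/2}$. By \eqref{eq:outside}, the support lies in $B'$.

It remains to describe \Fast. Let $s$ be a large power of $\lceil\log n\rceil$. For
$j \leq L$, split $S_j$ into $\min\{s, |S_j|\}$ cells whose lengths differ by at most one.
By log-concavity, $S_j$ carries $h_j$-mass $1 - o(1)$, and
$|S_j|\,h_j^{\max} = O(\log(1/\delta)) = O(\log n)$. The oscillations of $h_j$ on the cells
sum to at most $2h_j^{\max}$, and they vanish on single points. So, from the values of $h_j$
at its mode and at the ends of the cells, we obtain functions
$0 \leq g_j^- \leq g_j \leq g_j^+$ on $S_j$ that are constant on cells and take values in
$n^{-2}\Z$. Their total masses $\alpha_j^{\pm}$ satisfy
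\[
  \alpha_j^+ \geq 1/2, \qquad
  \alpha_j^+ - \alpha_j^- = O\big((1/s + \delta)|S_j|\,h_j^{\max}\big) = O((\log n)/s).
\]
The set-up builds alias tables for the cells under $g_j^-$ and under $g_j^+ - g_j^-$.

With probability $\alpha_j^-/\alpha_j^+$, the $j$-th draw is \textit{easy}, and $k_j$ is
drawn proportionally to $g_j^-$ in $O(1)$ expected time. Otherwise, $k_j$ is drawn
proportionally to $g_j^+ - g_j^-$ and accepted with probability
$(g_j - g_j^-)/(g_j^+ - g_j^-)$, evaluated at $k_j$. If any draw is rejected, then \Fast
fails. If not, it returns $\Psi(k)$, where the zero coordinates after $L$ are not written.
Each $y$ is returned with probability $g(y)/\alpha$, where
$\alpha = \prod_{j \leq L}\alpha_j^+\prod_{j>L}g_j(0)$.

All draws are easy with probability $1 - O(L(\log n)/s)$. For $s$ large enough, the other
draws therefore cost $o(1)$ in expectation, and
$\alpha \leq (1 + o(1))\sum_y g(y) \leq 2$. Computing $\Psi(k)$ takes
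$O(L + J^2) = O(L)$ word operations. The set-up consists of computing $\mu$, $\Sigma$, $G$
and the $v_j$ to $O(\log n)$ bits and building $O(L)$ tables of size at most $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:outside} and Lemma~\ref{lem:fast}, the conditions \eqref{eq:conditions} hold
for the law of $Y$ and the box $B'$. So the output is exact.

We need a bound on the cost of exact computation. The quantity $\sum_{j>L}Y_j(t)$ never
decreases. A state in which it is at most $w$ consists of $Y_0, \ldots, Y_L$ and an integer
partition of size at most $w$. There are $(n+1)^{L+1}e^{O(\sqrt{w})}$ such states, and all
probabilities are multiples of $n^{-2m}$. So dynamic programming gives the exact
probabilities of all outcomes with $W \leq w$ in time
\[
  \mathcal{T}(w) = n^{O(L)}e^{O(\sqrt{w})}.
\]
On $B'$ we have $W \leq L^4$, and $\mathcal{T}(L^4) = n^{O(L)}$. We now apply
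Lemma~\ref{lem:exact}.

\medskip
\textbf{Case A:} The total expected cost is $\alpha\cdot O(L) = O(\log\log n)$, including
the conversion of $Y$ into bin cardinalities.

\medskip
\textbf{Case B:} As in the proof of Theorem~\ref{thm:protocol}, we use
Corollary~\ref{cor:evaluate} first, and the exact value only if the comparison is
undecided. The Fourier coefficients are computed at this point, and not in the set-up. By
\eqref{eq:scales}, the total expected cost is
\[
  \beta\cdot\Ot(1) + \eps|B'|\,n^{O(L)} = o(1).
\]

\medskip
\textbf{Case C:} Since $\gamma$ is a multiple of $n^{-2m}$, we may draw $\gamma U$ as a
uniform multiple of $n^{-2m}$ in $[0,\gamma)$. We compute the probabilities of all outcomes
with $W \leq L^4$. This gives $\Pro{Y \notin B'}$ and decides whether a point is returned.
If so, we list the outcomes outside $B'$ in order of increasing $W$, extending the
computation by one value of $w$ at a time. The listing stops at a value $w > L^4$ only if
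the final output has $W = w$. By Lemma~\ref{lem:tails}(iii), the total expected cost is at
most
\[
  \gamma\, n^{O(L)} + \sum_{w > L^4}n^{-w^{2/3}/4}\,w\,\mathcal{T}(w) = o(1).
\]

This proves the bound in expectation. Finally, $\alpha + \beta + \gamma \geq 1$ and
$\beta + \gamma = o(1)$. So w.h.p.\ the first iteration enters Case A and succeeds within
$O(L)$ time.
\end{proof}

The top of the load vector can be obtained without the rest.

\begin{cor} \label{cor:max}
For constant $T$ and $n \leq m \leq Tn$, after a deterministic set-up of $\polylog(n)$ time,
the pair $(K_n, X_{K_n})$ for \TwoChoice can be generated exactly in $O(1)$ expected time
per sample.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:tails}, the set-up can find $J < j < L$ with $\mu_j \geq n^{1/5}$ and
$\mu_{j+1} \leq n^{1/4}$. Then $0 \notin S_j$. Also, $S_l = \{0\}$ for $l \geq j + 2$,
because $\mu_l \leq Tn^{-1/2}$. So when \Fast succeeds, the pair is $(j + 2, k_{j+1})$ if
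$k_{j+1} > 0$, and $(j + 1, k_j)$ otherwise.

In Case A, we first decide with a single coin whether all $L$ draws are easy. If they are,
then we generate only $k_j$ and $k_{j+1}$. If not, then we sample the index of the first
draw that is not easy from its conditional law, and carry out all draws accordingly. This
happens with probability $O(L(\log n)/s)$, so it costs $o(1)$ in expectation for $s$ large
enough. Cases B and C are unchanged.
\end{proof}

\section{Conclusions} \label{sec:conclusions}

For $n \leq m = O(n)$, we showed that after a polylogarithmic set-up the bin cardinalities
of \TwoChoice can be generated exactly in time proportional to their number. After a
set-up of the same kind, the outcome of $O(n)$ steps of any fixed population protocol can
be generated in constant expected time. These results are asymptotic. The hidden constants
are very large, and a practical version would need much sharper error bounds.

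By Lemma~\ref{lem:conc}, one sample determines the solution of \eqref{eq:ode} to within
$n^{-1/2 + o(1)}$ w.h.p. So any generator implicitly solves these equations to about
$\frac12\log_2 n$ bits. We do not know whether the set-up can nevertheless be avoided in
the word RAM model.

Our evaluation of the probabilities takes time exponential in a power of the number of
states. For this reason, the method does not cover heavily loaded \TwoChoice, or general
\textsc{Two-Sample} processes in the sense of~\cite{DL24}, where many more load values
occur. Whether these also have generators whose time per sample is proportional to the size
of the output remains open.

\end{document}
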